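# A Short Proof of the Oracle Inequality for Adaptive Rolling Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the oracle inequality of Han, Huang and Wang for model assessment under temporal distribution shift. The algorithm, its tuning and the assumptions are unchanged. Once the sample variance is written as an average over matchings, a single Bernstein bound supplies all the concentration, and the theory of self-bounding functions is no longer needed. One symmetric inequality then handles the selected window. The resulting bound has no logarithmic factor on the bias, and the guarantees for model selection follow from it.

## 1 Introduction

When the data distribution drifts, old samples reduce the variance of an estimate but add bias. Han, Huang and Wang (2024a), henceforth HHW, proposed a rule for deciding how far back to look. Their main theorem says that the rule competes with the best bias–variance bound over all look-back windows, whatever the drift. Their results on model selection are derived from this theorem.

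The original proof passes through five lemmas and two corollaries. Its deepest step is imported: a concentration inequality for the sample standard deviation (Maurer and Pontil, 2009, Theorem 10). That result rests on a fourth-moment inequality and on a bound for self-bounding functions proved by the entropy method (Maurer, 2006).

**Main contributions.** We prove the theorem from the inequalities of Markov and Hölder, without citing any concentration result.

- (Model assessment) The proof has two lemmas. The first is Bernstein's inequality for an average of sums of independent variables. The second applies it to the sample mean and to the sample variance. We finish by observing that the algorithm picks the shortest of a family of pairwise intersecting intervals, so windows longer and shorter than the selected one need no separate treatment. The bound is at least as strong, term by term, as the explicit bound in HHW's appendix.
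- (Model selection) We deduce HHW's three guarantees for comparison and selection. The arithmetic step that controls the sample standard deviation also gives the fast rate in regression.

**Related works.** The tools are classical. Hoeffding (1963, Section 5) treated U-statistics as averages of sums of independent variables. Janson (2004) developed that method, with Hölder's inequality, for general partly dependent sums, and Lemma 3.1 is an instance of it. Empirical Bernstein bounds were obtained by applying Bernstein's inequality twice by Audibert, Munos and Szepesvári (2009).

The closest arguments to our Lemma 3.2 are those of Peel, Anthoine and Ralaivola (2010), for U-statistics of i.i.d. data, and Wang and Ramdas (2025), who estimate a common variance from one pairing of the sample. Here the means and variances change over time, and the algorithm prescribes both the full sample variance and a specific constant. The round-robin identity (3) meets these requirements.

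HHW's rule adapts the method of Goldenshluger and Lepski (2008). Symmetric pairwise comparisons are customary in the analysis of that method (see Lacour and Massart, 2016), and Catoni (2012) describes Lepski's method through intersecting intervals. We keep HHW's observation that the bias proxy is at most twice the bias, and reprove it in one line. Mazzetto and Upfal (2023) obtained a bias term free of logarithms for a different rule, which does not adapt to the variance. Later uses of adaptive windows include Han, Huang and Wang (2024b) and Capponi et al. (2025). We know of no earlier simplification of HHW's proof.

**Outline.** Section 2 fixes the setting. Section 3 proves the main theorem, Section 4 turns to model selection, and Section 5 closes with some comments. The remaining proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown.

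## 2 Problem Setup

In each period $j\in[t]$ we observe $B_j\ge1$ samples $z_{j,1},\dots,z_{j,B_j}$ from a distribution $\mathcal P_j$. All samples are independent, and no relation among the $\mathcal P_j$ is assumed. Given a loss $\ell$, the current risk of a model $f$ is $L_t(f)=\mathbb E_{z\sim\mathcal P_t}\,\ell(f,z)$.

**Problem 1 (Model assessment).** Estimate $L_t(f)$ for a fixed model $f$.

**Problem 2 (Model selection).** Among fixed models $f_1,\dots,f_m$, find one whose current risk is nearly minimal.

## 3 Model Assessment

**Assumption 3.1 (Bounded loss).** There are known numbers $a<b$ with $a\le\ell\le b$.

Taking $u_{j,i}=\ell(f,z_{j,i})$ and $M=b-a$ reduces Problem 1 to the following.

**Problem 3 (Mean estimation).** The variables $u_{j,i}$, for $j\in[t]$ and $i\in[B_j]$, are independent and lie in a known interval of length $M>0$. Those of period $j$ share a distribution with mean $\mu_j$. Estimate $\mu_t$.

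*Window $k$* consists of the observations from the last $k$ periods. Let $n_k$ be their number, $\widehat\mu_k$ their sample mean, and $\sigma_k^2$ the average of their variances. If $n_k\ge2$, let $\widehat v_k^2$ be their sample variance, with denominator $n_k-1$. The bias $|\mathbb E\widehat\mu_k-\mu_t|$ is at most

$$
\phi_k=\max_{t-k+1\le j\le t}|\mu_j-\mu_t|,
$$

which is non-decreasing in $k$.

The next lemma is our only probabilistic tool. Its proof, in Appendix A, is the usual proof of Bernstein's inequality with one added use of Hölder's inequality.

**Lemma 3.1 (Bernstein bound for averages).** *Let $Y=\frac1N\sum_{r=1}^NY_r$, where each $Y_r$ is a finite sum of independent, centered, $[-1,1]$-valued variables. The $Y_r$ may depend on one another arbitrarily. If $s\ge0$ and $\frac1N\sum_r\operatorname{var}(Y_r)\le s^2$, then for every $\Lambda>0$,*

$$
\mathbb P\big(|Y|>s\sqrt{2\Lambda}+\Lambda/3\big)\le2e^{-\Lambda}.
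$$

We also use an arithmetic fact. For $p,q,\beta\ge0$ and $\alpha>0$,

$$
|p^2-q^2|\le\alpha(p+q)+\beta\quad\Longrightarrow\quad|p-q|\le\alpha+\beta/\alpha. \tag{1}
$$

This is immediate if $p+q\le\alpha$. Otherwise, divide by $p+q$.

Given a hyperparameter $\delta'\in(0,1)$, put $\Lambda=\log(2/\delta')$. HHW measure the stochastic error of window $k$ by

$$
\widehat\psi_k=\widehat v_k\sqrt{\frac{2\Lambda}{n_k}}+\frac{8M\Lambda}{3(n_k-1)}\quad\text{if }n_k\ge2,\qquad \widehat\psi_k=M\quad\text{if }n_k=1.
$$

**Lemma 3.2 (A single window).** *If $n_k\ge2$, then with probability at least $1-4e^{-\Lambda}$,*

$$
|\widehat\mu_k-\mathbb E\widehat\mu_k|
\;\le\;\sigma_k\sqrt{\frac{2\Lambda}{n_k}}+\frac{M\Lambda}{3n_k}
\;\le\;\widehat\psi_k
\;\le\;(\sigma_k+\sqrt2\,\phi_k)\sqrt{\frac{2\Lambda}{n_k}}+\frac{5M\Lambda}{n_k-1}. \tag{2}
$$

*Proof.* Drop the subscript $k$. After a shift and a rescaling, $M=1$ and the observations $x_1,\dots,x_n$ of the window lie in $[0,1]$. By Lemma 3.1 with $N=1$, the first inequality fails with probability at most $2e^{-\Lambda}$.

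For the other two, group the pairs of observations as in a round-robin schedule:

$$
(n-1)\widehat v^2=\frac1n\sum_{i<l}(x_i-x_l)^2=\frac1n\sum_{r=1}^nZ_r,
\qquad
Z_r=\sum_{\substack{i<l\\ i+l\equiv r\ (\mathrm{mod}\ n)}}(x_i-x_l)^2. \tag{3}
$$

Let $v=(\mathbb E\widehat v^2)^{1/2}$. Taking expectations gives $v^2=\sigma^2+\frac1{n(n-1)}\sum_{i<l}(\mathbb Ex_i-\mathbb Ex_l)^2$. Any two of the means differ by at most $2\phi$, so

$$
\sigma\le v\le\sigma+\sqrt2\,\phi. \tag{4}
$$

For fixed $r$, an index determines its partner, so the pairs in $Z_r$ are disjoint. Thus $Z_r$ is a sum of independent $[0,1]$-valued variables, and in particular $\operatorname{var}(Z_r)\le\mathbb EZ_r$. Apply Lemma 3.1 with $Y_r=Z_r-\mathbb EZ_r$ and $s^2=(n-1)v^2$, and write $\varepsilon=\Lambda/(n-1)$. Outside an event of probability at most $2e^{-\Lambda}$,

$$
|\widehat v^2-v^2|\le v\sqrt{2\varepsilon}+\varepsilon/3 .
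$$

Then (1) gives $|\widehat v-v|\le\frac76\sqrt{2\varepsilon}$, and hence $|\widehat v-v|\sqrt{2\Lambda/n}\le\frac73\varepsilon$. Since $\widehat\psi=\widehat v\sqrt{2\Lambda/n}+\frac83\varepsilon$, we obtain

$$
v\sqrt{2\Lambda/n}+\varepsilon/3\;\le\;\widehat\psi\;\le\;v\sqrt{2\Lambda/n}+5\varepsilon .
$$

Now use (4). ∎

HHW's proxy for the bias is

$$
\widehat\phi_k=\max_{i\in[k]}\big(|\widehat\mu_k-\widehat\mu_i|-\widehat\psi_k-\widehat\psi_i\big)_+ . \tag{5}
$$

> **Algorithm 1 (Adaptive rolling window, HHW).** Given the data, $\delta'$ and $M$, compute $R_k=\widehat\phi_k+\widehat\psi_k$ for each $k\in[t]$. Return $\widehat\mu_{\widehat k}$, where $\widehat k$ is any minimizer of $R_k$.

**Theorem 3.1 (Oracle inequality).** *In Problem 3, let $\delta\in(0,1)$ and run Algorithm 1 with $\delta'=\delta/(3t)$, so that $\Lambda=\log(6t/\delta)$. With probability at least $1-\delta$,*

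$$
|\widehat\mu_{\widehat k}-\mu_t|\le\min_{k\in[t]}\left\{7\phi_k+3\sigma_k\sqrt{\frac{2\Lambda}{n_k}}+\frac{16M\Lambda}{n_k}\right\}. \tag{6}
$$

The explicit bound in Appendix A.4 of HHW is (6) with $9\sqrt\Lambda$ in place of $7$ and $30$ in place of $16$. Since $\Lambda>1$, it follows from (6).

The version in their main text also follows. It uses the benchmark

$$
\psi_k=\sigma_k\sqrt{\frac{2\log(2/\delta)}{n_k}}+\frac{2M\log(2/\delta)}{3n_k}\quad\text{if }n_k\ge2,\qquad\psi_k=M\quad\text{if }n_k=1.
$$

The error never exceeds $M$, and $\Lambda\le\log_2(6t)\log(2/\delta)$. So (6) bounds the error by $24\log_2(6t)\min_k\{\phi_k+\psi_k\}$.

*Proof of Theorem 3.1.* For $i\le k$, definition (5) gives

$$
|\widehat\mu_k-\widehat\mu_i|\le\widehat\phi_k+\widehat\psi_k+\widehat\psi_i\le R_k+R_i .
$$

The two ends are symmetric in $i$ and $k$, so the intervals $[\widehat\mu_k-R_k,\widehat\mu_k+R_k]$ intersect pairwise. The algorithm picks a shortest one. Therefore, for any data,

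$$
|\widehat\mu_{\widehat k}-\widehat\mu_k|\le2R_k\qquad\text{for all }k\in[t]. \tag{7}
$$

With probability at least $1-4te^{-\Lambda}\ge1-\delta$, (2) holds for every window with $n_k\ge2$. On this event $|\widehat\mu_k-\mu_t|\le\phi_k+\widehat\psi_k$ for all $k$, the case $n_k=1$ being trivial. The triangle inequality in (5) then gives $\widehat\phi_k\le\max_{i\le k}(\phi_k+\phi_i)=2\phi_k$. By (7),

$$
|\widehat\mu_{\widehat k}-\mu_t|\le2R_k+|\widehat\mu_k-\mu_t|\le5\phi_k+3\widehat\psi_k .
$$

If $n_k>16\Lambda$, the last inequality in (2) yields $3\widehat\psi_k\le\frac32\phi_k+3\sigma_k\sqrt{2\Lambda/n_k}+16M\Lambda/n_k$, as required. If $n_k\le16\Lambda$, the $k$-th expression in (6) is at least $M$, and there is nothing to prove. ∎

## 4 Model Selection

We now derive HHW's guarantees for Problem 2, first for two models and then for any number.

### 4.1 Warmup: Model Comparison

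> **Algorithm 2 (Pairwise comparison, HHW).** Run Algorithm 1 on $u_{j,i}=\ell(f_1,z_{j,i})-\ell(f_2,z_{j,i})$, which lie in an interval of length $M=2(b-a)$. Return $\widehat f=f_1$ if the estimate is at most $0$, and $\widehat f=f_2$ otherwise.

In this subsection, $\mu_j$, $\phi_k$ and $\sigma_k$ refer to these loss differences.

**Theorem 4.1 (Oracle inequality).** *Under Assumption 3.1, let $\delta\in(0,1)$ and $\delta'=\delta/(3t)$. With probability at least $1-\delta$, the excess risk $L_t(\widehat f)-\min_{r\in[2]}L_t(f_r)$ of Algorithm 2 is at most the right-hand side of (6).*

*Proof.* If the excess risk is positive, it equals $|\mu_t|$, and $\widehat\mu_{\widehat k}\,\mu_t\le0$. It is then at most $|\widehat\mu_{\widehat k}-\mu_t|$, so Theorem 3.1 applies. ∎

The remaining results concern HHW's regression setting.

**Assumption 4.1 (Bounded regression without covariate shift).** Samples have the form $z=(x,y)$, and $\ell(f,z)=(f(x)-y)^2$. The responses and the models are bounded in absolute value by $M_0>0$. The covariate $x$ has the same distribution $\mathcal P$ in every period.

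Here $[a,b]=[0,4M_0^2]$, so $M=8M_0^2$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mathcal P)$. Let $f_j^*$ be the regression function of period $j$, and put

$$
\eta_k=\max_{t-k+1\le j\le t}\|f_j^*-f_t^*\|,
\qquad
\mathcal E(\Lambda)=\min_{k\in[t]}\left\{14\eta_k+25M_0\sqrt{\Lambda/n_k}\right\}.
$$

**Theorem 4.2 (Fast rate).** *Under Assumption 4.1, let $\delta\in(0,1)$ and $\delta'=\delta/(3t)$. With probability at least $1-\delta$, the output of Algorithm 2 obeys*

$$
\|\widehat f-f_t^*\|-\min_{r\in[2]}\|f_r-f_t^*\|\le\mathcal E\big(\log(6t/\delta)\big).
$$

The proof, in Appendix B.1, is a second application of (1).

### 4.2 Selection from Multiple Candidates

> **Algorithm 3 (Single-elimination tournament, HHW).** In each round, pair the surviving models, giving one a bye if their number is odd. From each pair, keep the model chosen by Algorithm 2. Return the sole survivor $\widehat f$ after $\lceil\log_2m\rceil$ rounds.

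**Theorem 4.3 (Oracle inequality).** *Under Assumption 4.1, let $\delta\in(0,1)$ and $\delta'=\delta/(3m^2t)$. With probability at least $1-\delta$, the output of Algorithm 3 obeys*

$$
\|\widehat f-f_t^*\|-\min_{r\in[m]}\|f_r-f_t^*\|\le\lceil\log_2m\rceil\;\mathcal E\big(\log(6m^2t/\delta)\big).
$$

See Appendix B.2 for the proof.

**Remark 4.1 (Dependence on $m$).** Theorem 4.3 gives HHW's tournament theorem with the factor $\log_2m$ announced in their main text. Their Appendix B.3 displays $\sqrt{\log m}$ instead, although the argument there adds $\lceil\log_2m\rceil$ equal terms. Our Appendix B.3 shows that this smaller factor does not hold in general.

## 5 Discussions

Identity (3) shows that the sample variance of independent observations needs no concentration theory beyond that of the sample mean, even when the observations have different distributions. Inequality (7) uses neither probability nor the order structure of the real line. It holds for estimators in any metric space once distances replace absolute values in (5). Extending the analysis to other statistics, or to dependent data, therefore comes down to finding a substitute for Lemma 3.2.

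## Appendix A Proofs for Section 3

### A.1 Proof of Lemma 3.1

If $s=0$, then $Y=0$ almost surely, so assume $s>0$. Let $0<\theta<3$ and $c=\theta^2/(2-2\theta/3)$. Since $p!\ge2\cdot3^{p-2}$ for integers $p\ge2$, the exponential series gives $e^{\theta x}\le1+\theta x+cx^2$ for $|x|\le1$. Taking expectations and multiplying over the independent summands of $Y_r$ yields $\mathbb Ee^{\theta Y_r}\le e^{c\operatorname{var}(Y_r)}$. By Hölder's inequality,

$$
\mathbb Ee^{\theta Y}\le\prod_{r=1}^N\big(\mathbb Ee^{\theta Y_r}\big)^{1/N}\le e^{cs^2}.
$$

Markov's inequality gives $\mathbb P\big(Y>(\Lambda+cs^2)/\theta\big)\le e^{-\Lambda}$. For $1/\theta=1/3+s/\sqrt{2\Lambda}$, the threshold equals $s\sqrt{2\Lambda}+\Lambda/3$. The same argument applies to $-Y$. ∎

## Appendix B Proofs for Section 4

### B.1 Proof of Theorem 4.2

Let $d_r=\|f_r-f_t^*\|$, so that $\|f_1-f_2\|\le d_1+d_2$. The loss difference factors as $(f_1(x)-f_2(x))(f_1(x)+f_2(x)-2y)$, and its second factor is at most $4M_0$ in absolute value. Its mean in period $j$ is $\mu_j=\langle f_1-f_2,\,f_1+f_2-2f_j^*\rangle$. Hence

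$$
\mu_t=d_1^2-d_2^2,\qquad\phi_k\le2\eta_k(d_1+d_2),\qquad\sigma_k\le4M_0(d_1+d_2),
$$

where the middle bound uses Cauchy–Schwarz.

There is nothing to prove unless the strictly worse model is returned. In that case, on the event of Theorem 4.1, every $k$ satisfies $|d_1^2-d_2^2|\le\alpha(d_1+d_2)+\beta$ with

$$
\alpha=14\eta_k+17M_0\sqrt{\Lambda/n_k},\qquad\beta=128M_0^2\Lambda/n_k .
$$

Since $\beta/\alpha\le8M_0\sqrt{\Lambda/n_k}$, (1) gives $|d_1-d_2|\le\mathcal E(\Lambda)$. ∎

### B.2 Proof of Theorem 4.3

Apply Theorem 4.2, with $\delta/m^2$ in place of $\delta$, to every ordered pair of candidates. With probability at least $1-\delta$, all the resulting bounds hold. In each round, the best surviving model either advances or loses to a model whose distance from $f_t^*$ is larger by at most $\mathcal E(\log(6m^2t/\delta))$. So the least distance among the survivors grows by at most this amount per round. ∎

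### B.3 An Example for Remark 4.1

None of the theorems depends on this example. Let $t=2$, $m=2^S$, $M_0=1$ and $\delta=1/4$, so that $\Lambda=\log(48m^2)$. Put $B_2=n$ and $\gamma=\sqrt{\Lambda/(2n)}$, with $n\ge2$ large enough that $mS\gamma\le1$.

Let $x$ be uniform on $\{\pm1\}^m$ and let $f_r(x)=\lceil\log_2r\rceil\gamma x_r$. Call $\lceil\log_2r\rceil$ the *level* of $f_r$. In period 1, set $y=\sum_rf_r(x)$. In period 2, let $y$ be a uniform sign independent of $x$, so that $f_t^*=0=f_1$.

Compare a model of level $s\ge1$ with one of level $s-1$. The loss difference has mean $g=(2s-1)\gamma^2$ in period 2 and mean $-g$ in period 1. Its standard deviation in period 2 is at least $2s\gamma$. By Lemma 3.2 for window 1, with probability at least $1-4m^2e^{-\Lambda}=11/12$, all such pairs satisfy

$$
|\widehat\mu_1-g|\le\widehat\psi_1\qquad\text{and}\qquad\widehat\psi_1\ge4s\gamma^2>2g .
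$$

As $B_1\to\infty$, we have $\widehat\mu_2\to-g$ and $\widehat\psi_2\to0$ almost surely. On the event above, therefore,

$$
R_2\to\big(|\widehat\mu_1+g|-\widehat\psi_1\big)_+\le2g<\widehat\psi_1=R_1 .
$$

So for large $B_1$, with probability at least $3/4$, every such comparison selects window 2 and is won by the model of higher level.

Pair the survivors in index order. By induction on $s$, the winner among the first $2^s$ models has level $s$. The output is then at distance $S\sqrt{\Lambda/(2n)}$ from $f_t^*$, while $\min_k\{\eta_k+M_0/\sqrt{n_k}\}\le1/\sqrt n$. The ratio is at least of order $(\log m)\sqrt\Lambda$, which no constant multiple of $\sqrt{\Lambda\log m}$ bounds as $m\to\infty$.
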